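\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dh}{\bm{D}^{\rm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{An Elementary Proof of Adaptive One-bit Recovery of Dictionary-sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-bit compressed sensing, each linear measurement is compared with a threshold and only the outcome is stored. Beheshti, Daei and Haddadi proposed a $T$-stage scheme with adaptive thresholds for signals that are effectively sparse in a dictionary. Their main theorem bounds the error by $\epsilon r2^{1-T}$, with failure probability $\gamma\exp(-cm/T)$ for unspecified $\epsilon$ and $\gamma$. We give a short proof from first principles, with explicit constants. It rests on one inequality, which replaces a random linear constraint by an exponential weight. No tessellation theorem, restricted isometry, net, symmetrization or concentration inequality is used. The proof also repairs a gap in the original argument. We show that the exponent in our probability bound has the best possible order, and that the theorem becomes false if $\gamma$ is read as an absolute constant with only $\mathcal{O}(s\log(eN/s))$ measurements per stage.
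\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{tructure} makes a signal cheaper to acquire. In compressed sensing (CS), a vector in $\R^N$ with $s$ nonzero entries is recovered by $\ell_1$ minimization from $\mathcal{O}(s\log(eN/s))$ Gaussian measurements \cite{FR}. One-bit CS \cite{BB} keeps a single bit of each measurement. With a threshold vector $\bm\varphi$, a signal $\bm f\in\R^n$ is observed through
\begin{align}
\bm y=\sign(\bm A\bm f-\bm\varphi),\qquad \bm A\in\R^{m\times n}.
\end{align}

Many signals become approximately sparse only after a redundant transform. Let $\bm D\in\R^{n\times N}$ be a tight frame, that is, $\bm D\Dh=\bm I_n$. Then $\|\Dh\bm f\|_2=\|\bm f\|_2$, and $\bm f$ is called \emph{effectively $s$-analysis-sparse} if
\begin{align}
\|\Dh\bm f\|_1\le\sqrt s\,\|\Dh\bm f\|_2 .
\end{align}

For such signals, Beheshti, Daei and Haddadi \cite{BDH} split the measurements into $T$ stages and center the thresholds of each stage at the current estimate. Their main theorem gives an error bound that halves with each stage. The difficulty lies in a single stage, where one must rule out infinitely many distant candidates that might produce the same bits as the signal. In this work, we do so by a direct induction over the measurements.

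\subsection{Contributions}
\begin{enumerate}
\item \textbf{A self-contained proof}: We prove the main theorem of \cite{BDH} using only convexity and elementary properties of Gaussian vectors. The key step, inequality \eqref{eq:swap}, follows from $e^t\ge1+t$.
\item \textbf{Explicit constants}: The statement in \cite{BDH} does not specify $\epsilon$ or $\gamma$. Theorem~\ref{thm:main} covers every accuracy $\epsilon$, every tight frame and every $m\ge T$, with an explicit $\gamma$ that does not depend on $m$, $r$ or $\bm f$.
\item \textbf{Sharpness}: Proposition~\ref{prop:sharp} shows that the exponent has the optimal order. For fixed $\epsilon$ and $\bm D=\bm I_n$, so does the number of measurements per stage, apart from an additive $\log T$. This proposition is not needed for the proof of the theorem.
\end{enumerate}

\subsection{Prior Works and Key Differences}
The multi-stage scheme and the induction over its stages originate in \cite{BFNPWexp}, which treats exactly sparse vectors. The work \cite{BDH} adapts them to dictionaries, and we keep this outer induction. For a single stage, \cite{BDH} quotes a recovery theorem of \cite{BFNPWdict}. That theorem lifts the problem to $\R^{n+1}$ and relies on the random hyperplane tessellation theory of \cite{PVtess}.

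To apply it, \cite{BDH} asserts that the difference of two effectively $s$-analysis-sparse vectors is effectively $4s$-analysis-sparse. This is not true. For $\bm D=\bm I_n$, both $\bm e_1$ and $\bm e_1+\frac1n(1,\dots,1)$ are effectively $4$-sparse, while the ratio of the $\ell_1$ and $\ell_2$ norms of their difference is $\sqrt n$. We instead allow the sparsity level of the error to grow as the error shrinks.

The shortest earlier route to a single-stage bound that we know is the curvature argument of \cite[Section 3]{PVtess}, in the form given in \cite{Foucart} and, with thresholds, in \cite[Lemma 4.6]{DJR}. It combines a lifting, a sparsity estimate for midpoints, and a two-sided $\ell_1/\ell_2$ restricted isometry property. That property needs its own proof, by concentration of measure together with either nets or symmetrization, contraction and a width estimate. Sharper bounds, with accuracy dependence $\epsilon^{-3}$ up to logarithms, are obtained by longer arguments in \cite{OR,DM}. All these results are uniform over signals. The theorem of \cite{BDH} concerns one fixed signal, and we take advantage of this.

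Several of our ingredients are known. Keeping only the hyperplanes that pass near the signal is an idea found in \cite{DM,LMS}. Lemma~\ref{lem:escape} is a one-sided relative of Gordon's escape theorem \cite{Gordon}, and estimate \eqref{eq:topk} is a dual form of \cite[Lemma 3.1]{PVlp}. Changing one variable at a time is familiar from Lindeberg's method and from the proof of the contraction principle \cite{LT}. What we have not found elsewhere is the proof of Lemma~\ref{lem:escape} through \eqref{eq:swap}, which removes the need for the tools listed above. Our converse refines the usual counting of bit patterns (see \cite{BFNPWexp}). Its test signals resemble those used in \cite{CMY} for non-adaptive lower bounds.

\textit{Notation}. All vectors and matrices are real, so $\Dh$ is the transpose of $\bm D$. We write $\bm x_S$ for the restriction of $\bm x$ to an index set $S$, $\bm e_j$ for a standard basis vector, $\mathbf 1\{\cdot\}$ for an indicator, and $\preceq$ for the semidefinite order. Also, $t_+=\max\{t,0\}$ and $\sign(0)=1$. Logarithms are natural, and $c,c_1,C$ are positive absolute constants. For an integer $1\le k\le N$, put
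\begin{align*}
U_k&=\{\bm u\in\R^n:\ \|\bm u\|_2=1,\ \|\Dh\bm u\|_1\le\sqrt k\},\\
\Gamma_k&=\min\{2^n,\ (4N/k)^k\}.
\end{align*}

\section{Main Result}
The scheme of \cite{BDH} has a threshold generator $\mathsf{HDTG}$, a sampler $\mathsf{AS}$ and a decoder $\mathsf{AR}$. They are described after the theorem.

\begin{thm}[Main theorem]\label{thm:main}
Let $\bm D\in\R^{n\times N}$ be a tight frame, $s\ge1$, $r>0$, $0<\epsilon\le\frac12$ and $m\ge T\ge1$. Fix an effectively $s$-analysis-sparse $\bm f\in\R^n$ with $\|\bm f\|_2\le r$. Let $\bm A\in\R^{m\times n}$ have independent standard normal entries, and set
\begin{align*}
[\bm y,\bm\varphi]&=\mathsf{AS}(\bm A,\bm f,\bm D,r,T),\\
\widehat{\bm f}&=\mathsf{AR}(\bm A,\bm D,\bm y,\bm\varphi,r,T).
\end{align*}
Then
\begin{align}\label{eq:main}
\|\bm f-\widehat{\bm f}\|_2\le\epsilon r2^{1-T}
\end{align}
with probability at least $1-\gamma\exp(-c\epsilon m/T)$, where $c=5\cdot10^{-6}$,
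\begin{align}\label{eq:k}
\gamma=T\,\Gamma_k,\qquad k=\min\{N,\lceil4^{T+1}s/\epsilon^2\rceil\}.
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Larger values of $\epsilon$ are covered by the case $\epsilon=\frac12$. The prefactor can be traded for a condition on $m$: the failure probability is at most $\exp(-c\epsilon m/(2T))$ once
\begin{align}\label{eq:sample}
m/T\ge C\epsilon^{-1}(\log\Gamma_k+\log T).
\end{align}
For $T=1$ and $s\le N$, it suffices that $m\ge C\epsilon^{-3}s\log(eN/s)$. For any $T$, it suffices that $m/T\ge C\epsilon^{-1}(n+\log T)$.

We now describe the three algorithms. Put $q=\lfloor m/T\rfloor$, $r_i=2^{1-i}r$ and $\bm f_0=\bm 0$. Let $\bm A^{(1)},\dots,\bm A^{(T)}$ be consecutive blocks of $q$ rows of $\bm A$.
\begin{enumerate}
\item \textbf{High Dimensional Threshold}: At stage $i$, $\mathsf{HDTG}$ draws an independent dither $\bm\tau^{(i)}\sim\mathcal N(\bm0,r_i^2\bm I_q)$ and returns $\bm\varphi^{(i)}=\bm A^{(i)}\bm f_{i-1}+\bm\tau^{(i)}$.

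\item \textbf{Adaptive Sampling}: For $i=1,\dots,T$, $\mathsf{AS}$ records $\bm y^{(i)}=\sign(\bm A^{(i)}\bm f-\bm\varphi^{(i)})$ and finds a solution $\bm\Delta_i$ of
\begin{align}\label{eq:socp}
&\min_{\bm z}\ \|\Dh\bm z\|_1\quad\text{s.t.}\quad\|\bm z\|_2\le r_i,\\
&y^{(i)}_j\big(\bm A^{(i)}(\bm f_{i-1}+\bm z)-\bm\varphi^{(i)}\big)_j\ge0\quad\forall j.\notag
\end{align}
It then takes $\bm f_i$ to be the Euclidean projection of $\bm f_{i-1}+\bm\Delta_i$ onto
\[
B=\{\bm z:\ \|\Dh\bm z\|_1\le\sqrt s\,r\}.
\]
Ties are broken by any fixed measurable rule, and $\bm\Delta_i=\bm0$ if \eqref{eq:socp} is infeasible.

\item \textbf{Adaptive Recovery}: $\mathsf{AR}$ computes the same iterates from $\bm A$, $\bm y$ and $\bm\varphi$, and returns $\widehat{\bm f}=\bm f_T$.
\end{enumerate}

On three points we read \cite{BDH} as its own proof requires. The frame is tight, which is the standing assumption of \cite{BFNPWdict}. The number $r_i$ is the standard deviation of the dither. Finally, the sign constraints are imposed on $\bm f_{i-1}+\bm z$. The pseudocode of \cite{BDH} prints $\bm z$ there, but its next step and its proof both treat $\bm\Delta_i$ as an estimate of $\bm f-\bm f_{i-1}$. As in \cite{BFNPWexp}, we write these constraints as closed inequalities so that the minimum is attained.

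\section{Sharpness of the Bound}
The next result explains the factor $\epsilon$ in the exponent and the size of $\gamma$. Call a signal \emph{admissible} if it satisfies the hypotheses of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, let $\bm D=\bm I_n$.
\begin{enumerate}
\item[(a)] For some admissible signal, \eqref{eq:main} fails with probability at least $\exp(-3\epsilon m/T)$.
\item[(b)] Let $s\ge4$, $T\ge2$ and $n\ge16$. If \eqref{eq:main} holds with probability at least $\frac34$ for each admissible signal, then $q\ge c_1\log\Gamma_k$, with $k$ as in \eqref{eq:k}.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The argument in \cite{BDH} suggests that $q\ge C(\epsilon)s\log(eN/s)$ should suffice for every $T$, with $\gamma$ constant or of order $T$. That stronger assertion is false. Indeed, take $s=4$ and $n=N=4^T$. Then $\Gamma_k=2^n$, so part (b) forces $q$ to be at least of order $n$, whereas $s\log(eN/s)$ is of order $\log n$. This agrees with \cite[Section 1.5]{BFNPWdict}, where exponential decay in the number of measurements is anticipated under the proviso of exact sparsity.

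\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show that random half-spaces are unlikely to have a common point in $U_k$. We then deduce a bound for one stage and iterate it. In both lemmas, $k$ is any integer with $1\le k\le N$.

\begin{lem}\label{lem:escape}
Let $\bm w_1,\dots,\bm w_p$ be independent $\mathcal N(\bm0,\bm\Sigma)$ vectors, where $\frac12\bm I_n\preceq\bm\Sigma\preceq\bm I_n$. Then
\[
\Prob\big\{\exists\,\bm u\in U_k:\ \ip{\bm w_j}{\bm u}\ge-\tfrac1{10}\ \ \forall j\big\}\le\Gamma_k\,e^{-p/1600}.
\]
\end{lem}
\begin{proof}
We may assume that $p\ge1$ and $U_k\ne\emptyset$. All maxima below are over the compact set $U_k$. Put $\lambda=\frac1{80}$ and $X_j(\bm u)=\ip{\bm w_j}{\bm u}+\frac1{10}$. For $0\le j\le p$, define
\[
V_j=\E\max_{\bm u}\ \prod_{l\le j}e^{\lambda X_l(\bm u)}\prod_{l>j}\mathbf 1\{X_l(\bm u)\ge0\}.
\]
The probability to be bounded is $V_0$. We claim that
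\begin{align}\label{eq:swap}
V_j\ge(1+\lambda/4)\,V_{j-1},\qquad 1\le j\le p.
\end{align}

Condition on all the vectors except $\bm w_j$. Let $M(\bm u)\ge0$ be the product of the factors with $l\ne j$. This function is upper semicontinuous, so it has a maximizer $\bm u_0$, which does not depend on $\bm w_j$. We must compare
\[
L=\max_{\bm u}M(\bm u)\mathbf 1\{X_j(\bm u)\ge0\},\quad
R=\max_{\bm u}M(\bm u)e^{\lambda X_j(\bm u)}.
\]
Clearly $L\le R$. Also, $L\le M(\bm u_0)$ and $R\ge M(\bm u_0)(1+\lambda X_j(\bm u_0))$. Together these give
\[
R-L\ge\lambda M(\bm u_0)\,X_j(\bm u_0)_+ .
\]
The normal variable $X_j(\bm u_0)$ has positive mean and variance at least $\frac12$, so $\E X_j(\bm u_0)_+\ge\frac1{2\sqrt\pi}>\frac14$. Hence $\E R-\E L\ge\frac\lambda4M(\bm u_0)\ge\frac\lambda4\E L$. Averaging over the other vectors proves \eqref{eq:swap}.

Now let $Z=\max_{\bm u}\ip{\bm w_1}{\bm u}\ge0$. The sum $\sum_j\bm w_j$ has the law of $\sqrt p\,\bm w_1$, so $V_p=e^{\lambda p/10}\,\E e^{\lambda\sqrt pZ}$. Using \eqref{eq:swap}, $1+\lambda/4\ge e^{\lambda/5}$ and $\lambda\sqrt pZ\le4\lambda^2p+Z^2/16$, we get
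\[
V_0\le e^{(4\lambda^2-\lambda/10)p}\,\E e^{Z^2/16}=e^{-p/1600}\,\E e^{Z^2/16}.
\]

It remains to check that $\E e^{Z^2/16}\le\Gamma_k$. A centered Gaussian vector $\bm g\in\R^d$ whose covariance has eigenvalues $\mu_l\le1$ satisfies
\begin{align}\label{eq:mgf}
\E e^{\|\bm g\|_2^2/4}=\prod_l(1-\mu_l/2)^{-1/2}\le2^{d/2}.
\end{align}
Since $Z\le\|\bm w_1\|_2$, this gives the bound $2^n$. Next, $\bm x=\Dh\bm w_1$ has covariance $\Dh\bm\Sigma\bm D\preceq\bm I_N$. If $S$ indexes its $k$ largest entries in modulus, the other entries have modulus at most $\|\bm x_S\|_2/\sqrt k$. So for $\bm u\in U_k$,
\begin{align}\label{eq:topk}
\ip{\bm w_1}{\bm u}&=\ip{\bm x}{\Dh\bm u}\notag\\
&\le\|\bm x_S\|_2+\frac{\|\bm x_S\|_2}{\sqrt k}\|\Dh\bm u\|_1\le2\|\bm x_S\|_2 .
\end{align}
Summing \eqref{eq:mgf} over all sets $S$ of size $k$ gives $\E e^{Z^2/16}\le\binom Nk2^{k/2}\le(4N/k)^k$, because $e\sqrt2<4$.
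\end{proof}

\begin{lem}\label{lem:stage}
Fix $\sigma>0$, $0<\epsilon\le\frac12$ and $\bm h\in\R^n$ with $\|\bm h\|_2\le\sigma$. For $1\le j\le q$, let $\bm a_j\sim\mathcal N(\bm0,\bm I_n)$ and $\tau_j\sim\mathcal N(0,\sigma^2)$ all be independent, and let $y_j=\sign(\ip{\bm a_j}{\bm h}-\tau_j)$. Call $\bm z$ \emph{consistent} if $y_j(\ip{\bm a_j}{\bm z}-\tau_j)\ge0$ for all $j$. Then the probability that $\bm h+t\bm u$ is consistent for some $\bm u\in U_k$ and $t\ge\epsilon\sigma$ is at most $\Gamma_ke^{-2c\epsilon q}$.
\end{lem}
\begin{proof}
By scaling, take $\sigma=1$. The consistent points form a convex set containing $\bm h$, so it suffices to consider $t=\epsilon$. Put
\[
\xi_j=\ip{\bm a_j}{\bm h}-\tau_j,\quad \bm v=\frac{\bm h}{1+\|\bm h\|_2^2},\quad \bm g_j=\bm a_j-\xi_j\bm v .
\]
The jointly Gaussian $\bm g_j$ and $\xi_j$ are uncorrelated, hence independent. The covariance of $\bm g_j$ is $\bm\Sigma=\bm I_n-\bm h\bm h^{\rm H}/(1+\|\bm h\|_2^2)$, which lies between $\frac12\bm I_n$ and $\bm I_n$.

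Condition on $\xi_1,\dots,\xi_q$. This fixes the signs $y_j$ and the set $J=\{j:|\xi_j|\le\epsilon/20\}$, and the vectors $\bm w_j=y_j\bm g_j$ are independent $\mathcal N(\bm0,\bm\Sigma)$. If $\bm h+\epsilon\bm u$ is consistent, then
\begin{align*}
0&\le|\xi_j|(1+\epsilon\ip{\bm v}{\bm u})+\epsilon\ip{\bm w_j}{\bm u}\\
&\le2|\xi_j|+\epsilon\ip{\bm w_j}{\bm u}.
\end{align*}
Thus $\ip{\bm w_j}{\bm u}\ge-\frac1{10}$ for all $j\in J$. By Lemma~\ref{lem:escape}, such a $\bm u\in U_k$ exists with conditional probability at most $\Gamma_ke^{-|J|/1600}$.

Each $\xi_j$ is centered normal with variance in $[1,2]$, so its density exceeds $\frac14$ on $[-\frac1{40},\frac1{40}]$. The indices therefore belong to $J$ independently, each with probability at least $\epsilon/40$. Hence
\[
\E e^{-|J|/1600}\le\Big(1-\frac{\epsilon}{40}\big(1-e^{-1/1600}\big)\Big)^q\le e^{-2c\epsilon q}.\qedhere
\]
\end{proof}

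\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that stage $i$ \emph{succeeds} if $\|\bm f-\bm f_i\|_2\le\epsilon r_i$. Condition on the stages before $i$ and suppose that they all succeed. Then $\bm h=\bm f-\bm f_{i-1}$ is fixed, and $\|\bm h\|_2\le r_i$. For $i=1$ this is a hypothesis, and for $i>1$ it follows from $\epsilon\le\frac12$.

We have $\bm y^{(i)}=\sign(\bm A^{(i)}\bm h-\bm\tau^{(i)})$, where $\bm A^{(i)}$ and $\bm\tau^{(i)}$ are independent of the earlier stages. The sign constraints in \eqref{eq:socp} say exactly that $\bm z$ is consistent in the sense of Lemma~\ref{lem:stage}, with $\sigma=r_i$. In particular, $\bm h$ is feasible. Since $\bm\Delta_i$ is optimal and $\bm f,\bm f_{i-1}\in B$,
\[
\|\Dh(\bm\Delta_i-\bm h)\|_1\le2\|\Dh\bm h\|_1\le4\sqrt s\,r .
\]
Projection onto the convex set $B$ does not increase the distance to $\bm f\in B$, so $\|\bm f-\bm f_i\|_2\le\|\bm\Delta_i-\bm h\|_2$.

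If stage $i$ fails, we can therefore write $\bm\Delta_i=\bm h+t\bm u$ with $\|\bm u\|_2=1$ and $t>\epsilon r_i$. Then
\[
\|\Dh\bm u\|_1\le\min\Big\{\sqrt N,\ \frac{4\sqrt s\,r}{\epsilon r_T}\Big\}\le\sqrt k ,
\]
so $\bm u\in U_k$. By Lemma~\ref{lem:stage}, this has probability at most $\Gamma_ke^{-2c\epsilon q}$. Summing over the $T$ possibilities for the first failing stage, and using $2q\ge m/T$, completes the proof.
\end{proof}

\begin{rem}
Suppose that $\Dh\bm f$ is supported on a set $S$ of size $s$. Change the update so that $\bm f_i$ minimizes $\|\Dh\bm z\|_1$ subject only to $y_j^{(i)}(\bm A^{(i)}\bm z-\bm\varphi^{(i)})_j\ge0$ for all $j$. Then $\|\Dh\bm f_i\|_1\le\|\Dh\bm f\|_1$, so $\bm d=\bm f_i-\bm f$ satisfies
\[
\|\Dh\bm d\|_1\le2\|(\Dh\bm d)_S\|_1\le2\sqrt s\,\|\bm d\|_2 .
\]
As $\bm h+\bm d$ is consistent, the same induction proves Theorem~\ref{thm:main} for this variant with $k=\min\{N,4s\}$, independently of $T$.
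\end{rem}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
By scaling, take $r=1$, and put $\eta=2\epsilon r_T$. Run the scheme on a signal $\bm f$ at distance $\eta$ from a fixed point $\bm f_*$. Let $b_{ij}\in\{0,1\}$ indicate that $y_j^{(i)}$ differs from the $j$th entry of $\sign(\bm A^{(i)}\bm f_*-\bm\varphi^{(i)})$. For the corresponding row $\bm a$, this requires $\tau^{(i)}_j$ to fall in an interval of length $|\ip{\bm a}{\bm f-\bm f_*}|$ determined by $\bm a$ and the earlier stages. The mean length is $\eta\sqrt{2/\pi}$, and the density of $\tau_j^{(i)}$ is at most $1/(\sqrt{2\pi}\,r_i)$. Hence, given the earlier stages, $b_{i1},\dots,b_{iq}$ are independent and
\begin{align}\label{eq:flip}
\Prob\{b_{ij}=1\}\le\frac{\eta}{\pi r_i}=\frac{2\epsilon}{\pi}\,2^{i-T}.
\end{align}

(a) Take $\bm f_*=\bm0$ and $\bm f=\eta\bm e_1$. If every $b_{ij}$ vanishes, then $\bm z=\bm0$ solves \eqref{eq:socp} at every stage. Thus $\widehat{\bm f}=\bm0$ and \eqref{eq:main} fails. By \eqref{eq:flip}, this has probability at least
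\[
\prod_{i=1}^T\Big(1-\frac{2\epsilon}\pi2^{i-T}\Big)^q\ge\Big(1-\frac{4\epsilon}\pi\Big)^q\ge e^{-3\epsilon q}.
\]

(b) We use the following packing bound \cite[Lemma 10.12]{FR}. For integers $1\le\ell<d$, a set of size $d$ has at least $(d/(4\ell))^{\ell/2}$ subsets of size $\ell$ whose pairwise intersections have size less than $\ell/2$. Apply it to $\{2,\dots,n\}$ with
\[
\ell=\big\lfloor\min\{4^{T-4}s/\epsilon^2,\ n/16\}\big\rfloor\ge1 .
\]
Let $\bm f_*=\frac12\bm e_1$, and associate with each subset $S$ the signal $\bm f_*+\eta\ell^{-1/2}\sum_{j\in S}\bm e_j$. These signals form a family $F$ with $|F|\ge(n/(8\ell))^{\ell/2}$. Each is admissible, since its $\ell_2$ norm lies in $[\frac12,1]$ and its $\ell_1$ norm is
\[
\tfrac12+\eta\sqrt\ell\le\tfrac12+\tfrac14\sqrt s\le\tfrac12\sqrt s .
\]
Distinct members of $F$ are more than $\eta$ apart, so no output satisfies \eqref{eq:main} for two of them.

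Give the array $\bm b=(b_{ij})$ the weight $W(\bm b)=\sum_{i,j}(T+1-i)b_{ij}$. By \eqref{eq:flip}, $\E W\le\frac q\pi\sum_{t\ge1}t2^{1-t}<2q$. By Markov's inequality and the hypothesis, each $\bm f\in F$ satisfies both \eqref{eq:main} and $W\le4q$ with probability at least $\frac14$. So for some realization of $\bm A$ and the dithers, at least $|F|/4$ signals satisfy both.

For this realization, $\bm b$ determines the bits and the iterates stage by stage, and hence the output. These signals therefore have distinct arrays $\bm b$, and
\[
\frac{|F|}4\le\sum_{\bm b}e^{4q-W(\bm b)}=e^{4q}\prod_{t=1}^T(1+e^{-t})^q\le e^{5q}.
\]
Thus $\ell\log(n/(8\ell))\le10q+3\le13q$. Finally, $\ell\le k\le4096\,\ell$ and $n/\ell\ge16$ give
\[
\log\Gamma_k\le k\log(4n/k)\le C\ell\log(n/(8\ell)),
\]
which proves (b).
\end{proof}

\end{document}
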